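# POINTWISE MINIMAX RATES AND SIMULTANEOUS CONFIDENCE BANDS FOR VARIANCE FUNCTIONS UNDER IRREGULAR DETERMINISTIC DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how accurately a variance function can be estimated at each point when the design is deterministic and irregular and the mean is unknown. The mean and variance functions lie in known Hölder balls of orders $s$ and $\beta$ on $[0,1]^d$. Suppose that no hole in the design exceeds a fixed negative power of $n$, and that $s$ is not an integer or $d=1$. Then, for large $n$, the minimax risk at every point has the order of the value of a convex program, and a quadratic form in the responses attains it. No logarithmic factor is lost. With sub-Gaussian errors, these forms give a simultaneous confidence band of level $1-1/n$ whose width has the minimax order at all points at once. For all designs and all $s$, under bounded fourth moments, we also find the order of the smallest maximal width at any fixed level of at least 90%.

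**Key words and phrases:** Deterministic design, Grothendieck inequality, heteroscedasticity, minimax lower bound, moment matching, quadratic estimator, Whitney extension.

## 1. Introduction

Simultaneous confidence bands (SCBs) describe the uncertainty about a whole curve. Their nonparametric theory began with Bickel and Rosenblatt (1973), and Eubank and Speckman (1993) treated regression means. Song and Yang (2009) and Cai and Yang (2015) constructed SCBs for variance functions. Cai, Liu, Wang and Yang (2019) did so for equally spaced design points, and showed that a sufficiently smooth unknown mean has no first-order effect on their band.

For a mean function in Gaussian noise, optimality is understood without any regularity of the design. Ibragimov and Khas'minskii (1985) and Donoho (1994) proved that linear estimators of a linear functional are minimax, up to a constant, over symmetric convex classes. The best accuracy at a point is therefore the value of a convex program.

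This paper proves a counterpart for the variance function in the model

$$Y_i=m(x_i)+\sigma(x_i)\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where $x_1,\dots,x_n\in[0,1]^d$ are fixed. They may coincide, form clusters of many sizes, or lie near curves and surfaces. Theorem 1 shows that quadratic estimators of $\sigma^2(x)$ are minimax over Hölder balls, up to a constant that depends neither on $x$ nor on the particular design. It assumes polynomially small holes in the design and, when $d>1$, a noninteger smoothness of $m$. Theorem 2 gives the corresponding SCB for sub-Gaussian errors. Theorem 3 drops both restrictions for the maximal width of an SCB, and expresses its order through counts of approximate replicates.

The known sharp rates concern special designs. Brown and Levine (2007) studied difference-based estimators. Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) found the rate $n^{-2s/d}+n^{-\beta/(2\beta+d)}$ on regular grids. Shen, Gao, Witten and Han (2020) obtained faster rates for univariate random designs, and treated a constant variance on grid and diagonal designs. For a constant variance and multivariate random design, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) introduced polynomially corrected differences of close pairs, and the former identified the minimax exponent. The latter also select contrasts by their worst-case bias, as we do in Theorem 3. These results do not give the minimax rate for a general fixed design.

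Optimizing over quadratic forms is an old idea; see Rao (1970), Buckley, Eagleson and Silverman (1988) and Juditsky and Nemirovski (2020). Indefinite forms also appear in Kline, Saggio and Sølvsten (2020). Our main contribution is the lower bound against *all* estimators. On a grid, a change of variance can be hidden by independent perturbations of the mean at the design points. On an irregular design these perturbations must be dependent, and the least favorable change may take both signs. Gaussian priors can reproduce the required covariances, but they can exceed the Hölder radius by a logarithmic factor. We avoid that loss by splitting the covariance into small pieces that are reproduced independently.

Section 2 states the results, and Section 3 gives the propositions behind them. Section 4 constructs the bands, and Section 5 works out two examples. The proofs are in the Appendix.

## 2. Main Results

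For $s>0$, let $p=\lceil s\rceil-1$. For a function $F$ on $\mathbb R^d$, let $\|F\|_s$ be the maximum of the supremum norms of its derivatives of orders $0,\dots,p$ and the $(s-p)$-Hölder seminorms of those of order $p$. Denote the resulting space by $C^s$. Write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $e_i$ for the coordinate vectors. For a matrix, $\|A\|$ is the operator norm, $\|A\|_F$ the Frobenius norm, and $A_i$ the $i$th row.

We use the following assumptions.

(A1) *The functions $m$ and $\sigma^2$ have extensions to $\mathbb R^d$ with $\|m\|_s\le1$ and $\|\sigma^2\|_\beta\le1$, where $s,\beta>0$.*

(A2) *The errors are independent, with $\mathrm E\varepsilon_i=0$, $\mathrm E\varepsilon_i^2=1$ and $\mathrm E\varepsilon_i^4\le C_\varepsilon$, where $C_\varepsilon\ge3$.*

(A2') *In addition to (A2), $\mathrm E\exp(\varepsilon_i^2/C_\varepsilon)\le2$.*

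(A3) *For a fixed $\rho\in(0,1]$, every cube of side $n^{-\rho}$ in $[0,1]^d$ contains a design point.*

(A4) *Either $s$ is not an integer, or $d=1$.*

Other radii in (A1) change only the constants. The exponent in (A3) may be arbitrarily small, and no separation of the points is required. Assumption (A4) enters only through Lemma A.3.

Throughout, $c$, $C$ and the constants implicit in $\asymp$ depend only on $s,\beta,d,C_\varepsilon$ and, when (A3) is assumed, on $\rho$. The same holds for the threshold in "for large $n$". Suprema of risks range over all functions and error laws allowed by the assumptions in force. All our lower bounds already hold for standard normal errors.

### 2.1 Optimal accuracy at every point

The possible mean vectors form the compact, convex, symmetric set

$$\mathcal K=\{(F(x_1),\dots,F(x_n))^T:\|F\|_s\le1\}.$$

For an $n\times n$ matrix $A$, a point $x\in[0,1]^d$ and $t\ge1$, define

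$$\Delta_x(A)=\sup_{\|g\|_\beta\le1}\Big|g(x)-\sum_iA_{ii}g(x_i)\Big|,\qquad \Gamma_t(A)=\max_{u,v\in\mathcal K+t\mathbb B}u^TAv,$$

$$\omega(x,t)=\min_A\{\Delta_x(A)+\Gamma_t(A)+t\|A\|_F\}. \tag{2.1}$$

Let $A_{x,t}$ solve this convex problem, and put $\hat\sigma_t^2(x)=Y^TA_{x,t}Y$.

Denote by $r(x)$ the minimax root mean squared error for $\sigma^2(x)$ over all estimators. Denote by $\ell(x,\alpha)$ the minimax expected length over all intervals that cover $\sigma^2(x)$ with probability at least $1-\alpha$ throughout the model.

**Theorem 1.** *Under (A1)–(A4), for large $n$ and every $x\in[0,1]^d$,*

$$r(x)\asymp\omega(x,1),$$

*and $\hat\sigma_1^2(x)$ attains this order. Under (A2') as well, uniformly for $\exp(-\log^2n)\le\alpha\le0.1$,*

$$\ell(x,\alpha)\asymp\omega(x,t),\qquad t=\sqrt{\log(1/\alpha)},$$

*and the interval $\hat\sigma_t^2(x)\pm C\omega(x,t)$ attains this order.*

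The point $x$ need not be a design point. It may lie in a gap, where the variance has to be extrapolated.

**Theorem 2.** *Under (A1), (A2'), (A3) and (A4), for large $n$, the SCB in Subsection 4.1 has half-width $C\omega(x,\sqrt{\log n})$ and covers $\sigma^2$ on $[0,1]^d$ with probability at least $1-1/n$. Conversely, let $1/n\le\alpha\le0.1$. Every SCB of level $1-\alpha$ has, at every $x$, a worst-case expected width of at least*

$$c\,\{\log(1/\alpha)/\log n\}^{1/2}\,\omega(x,\sqrt{\log n}).$$

Thus one band has the optimal order at all points at level $1-1/n$. At a fixed level, it is within $C\sqrt{\log n}$ of the best interval constructed for any single point.

### 2.2 Optimal maximal width

At a fixed level, the maximal width has an explicit order that includes the cost of simultaneity. Put

$$b(a)=\max_{f\in\mathcal K}a^Tf.$$

Call $a$ *sparse* if it has at most $k$ nonzero entries, where $k=k(s,d)$ is given by Lemma A.1. One can take $k=2$ when $s\le1$.

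For a cube $Q$, let $I_Q=\{i:x_i\in Q\}$. Let $\nu(Q,\delta)$ be the largest number of sparse unit vectors that have disjoint supports in $I_Q$ and satisfy $b(a)^2\le\delta$. This is an approximate count of the degrees of freedom for pure error.

For $j\ge0$, let $\mathcal D_j$ be a partition of $[0,1]^d$ into cubes of side $2^{-j}$, and set

$$\delta_j=2^{-j\beta},\qquad \Psi_j=\sum_{Q\in\mathcal D_j}\exp\{-\delta_j^2\nu(Q,\delta_j)\},\qquad \delta^*=\min\{\delta_j:\Psi_j\le1/2\}.$$

Take $\delta^*=1$ if no $j$ qualifies. Let $w(\alpha)$ be the minimax expected maximal width over all SCBs of level $1-\alpha$ on $[0,1]^d$.

**Theorem 3.** *Under (A1) and (A2), for every $n$, every design and every $\alpha\in(0,0.1]$,*

$$c\,\delta^*\le w(\alpha)\le C_\alpha\delta^*,$$

*where $C_\alpha$ may also depend on $\alpha$. The SCB in Subsection 4.2 attains the upper bound.*

Our bands have guaranteed coverage, but unlike those of Cai, Liu, Wang and Yang (2019), they are not claimed to be asymptotically exact. We do not know whether (A3) and (A4) can be removed from Theorem 1.

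## 3. Error Decomposition

### 3.1 Case of a single point

Write $\mathbf m=(m(x_i))_i$ and $\xi=(\sigma(x_i)\varepsilon_i)_i$. Then

$$Y^TAY-\sigma^2(x)=\Big\{\sum_iA_{ii}\sigma^2(x_i)-\sigma^2(x)\Big\}+\mathbf m^TA\mathbf m+\mathbf m^T(A+A^T)\xi+(\xi^TA\xi-\mathrm E\,\xi^TA\xi). \tag{3.1}$$

**Proposition 1.** *Under (A1) and (A2), $\mathrm E\{\hat\sigma_1^2(x)-\sigma^2(x)\}^2\le C\omega(x,1)^2$. Under (A2') as well, for $t\ge1$,*

$$P\{|\hat\sigma_t^2(x)-\sigma^2(x)|>C\omega(x,t)\}\le e^{-t^2}.$$

For a compact, convex, symmetric set $\mathcal K'$, put $\mathcal M(\mathcal K')=\mathrm{conv}\{uv^T:u,v\in\mathcal K'\}$. Call $g$ *$t$-hidden* if $\|g\|_\beta\le1$ and $G=\mathrm{diag}\{g(x_i)\}$ can be written as

$$G=M+R,\qquad M\in\mathcal M(\mathcal K+t\mathbb B),\quad\|R\|_F\le t. \tag{3.2}$$

**Proposition 2.** *For every design, $\omega(x,t)=\max\{g(x):g\text{ is }t\text{-hidden}\}$.*

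Condition (3.2) concerns second moments only. The next three propositions turn it into a statement about distributions. Set

$$\lambda=n^{-\kappa},\qquad\kappa=\rho\min(1,s,\beta)/10.$$

For a matrix $U$ with $n$ rows, let $\|U\|_{\mathcal K}$ be the least $c$ such that $Uz\in c\mathcal K$ whenever $|z|\le1$. Equivalently, it is the least $c$ with $|U^Ta|\le c\,b(a)$ for all $a$. Put $\|U\|_*=\max(\|U\|_{\mathcal K},\|U\|/\lambda)$.

**Proposition 3.** *Assume (A3), and let $g$ be $t$-hidden with $1\le t\le\log n$. For large $n$, $\|G\|\le\lambda^2$ and*

$$G=UV^T+R,\qquad\|U\|_*,\|V\|_*\le C,\quad\|R\|_F\le Ct. \tag{3.3}$$

**Proposition 4.** *Under the conditions of Proposition 3 and (A4), there are compact, convex, symmetric sets $\mathcal K_j\subset\lambda^{1/2}\mathbb B$ and symmetric matrices $M_j\in C\mathcal M(\mathcal K_j)$, $1\le j\le J\le Cn$, such that*

$$\mathcal K_1+\dots+\mathcal K_J\subset\mathcal K,\qquad\Big\|G-\sum_jM_j\Big\|_F\le Ct.$$

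*Every partial sum of the $M_j$ has operator norm at most $C\lambda$.*

Proposition 4 is the central step. Independent priors on the $\mathcal K_j$ add up to an admissible mean, and each $\mathcal K_j$ is so small that a fixed number of matched moments suffices.

The next result extends the scalar moment matching of Wang et al. (2008), with constants free of the dimension. It uses the duality between moments and polynomials, as in Lepski, Nemirovski and Spokoiny (1999).

**Proposition 5.** *For each integer $q\ge3$ there are $c_q\in(0,1]$ and $C_q$, depending only on $q$, with the following property. Let $\mathcal K'\subset\epsilon\mathbb B$ be compact, convex and symmetric, with $\epsilon\le1/4$, and let $M\in c_q\mathcal M(\mathcal K')$ be symmetric. Then there are probability laws $\mu_0,\mu_1$ on $\mathcal K'$ such that, for every $\Sigma\succeq I/4$,*

$$\mathrm{TV}\{\mu_0*N(0,\Sigma),\ \mu_1*N(0,\Sigma+M)\}\le C_q\epsilon^q.$$

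### 3.2 Case of the maximal width

Here the least favorable changes of variance are nonnegative bumps, and a combinatorial argument replaces Propositions 3 and 4. Fix a smooth bump with values in $[0,1]$, equal to one at the center of the unit cube and supported in the concentric cube of side $1/2$. Let $\chi_Q$ be its rescaling to $Q$. Functions act on vectors by multiplication at the design points.

**Proposition 6.** *For every design, cube $Q\subset[0,1]^d$ and $\delta>0$, there is a set $H_Q\subset I_Q$ with $\#H_Q\le C\{\nu(Q,\delta)+1\}$ and the following property. If $f$ is supported in $I_Q\setminus H_Q$ and $\max_i|f_i|\le\sqrt\delta$, then $\chi_Qf\in C\mathcal K$.*

## 4. Implementation

Both constructions use the known values of $s$, $\beta$ and $C_\varepsilon$. We do not study their computational cost.

### 4.1 The band of variable width

Choose a grid with at most $n^C$ points, fine enough that each $x$ has a grid point $y(x)$ with $|g(x)-g(y(x))|\le1/n$ whenever $\|g\|_\beta\le1$. Let $e^{t^2}$ be $n$ times the size of the grid. The band is

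$$\hat\sigma_t^2\{y(x)\}\pm C\omega(x,\sqrt{\log n}).$$

### 4.2 The band of constant width

By Markov's inequality for polynomials, there is $j_0=j_0(\beta,d)$ such that, for all polynomials $P$ of degree less than $\beta$ and all $Q'\in\mathcal D_{j-j_0}$,

$$\sup_{Q'}|P|\le2\max_{Q\in\mathcal D_j,\,Q\subset Q'}\ \inf_Q|P|. \tag{4.1}$$

Write $\delta=\delta^*=\delta_j$. If $j\le j_0$, use the band $[0,1]$. Otherwise $\Psi_j\le1/2$, and we use the median-of-means device of Nemirovsky and Yudin (1983).

In each $Q\in\mathcal D_j$, take $\nu=\nu(Q,\delta)$ vectors as in Subsection 2.2. Since $\delta^2\nu\ge\log2$, they can be divided into $\lceil\delta^2\nu\rceil$ groups of size at least $\delta^{-2}/5$. For each group, let $\bar T$ be the average of $(a^TY)^2$, and let $\mu(P)$ be the average of $\sum_ia_i^2P(x_i)$.

Call a polynomial $P$ of degree less than $\beta$ *acceptable* on $Q'\in\mathcal D_{j-j_0}$ if, in every $Q\subset Q'$, more than half of the groups satisfy $|\bar T-\mu(P)|<C_1\delta$. The constant $C_1$ depends on $\alpha$ and is chosen in the proof. On $Q'$ the band is $\hat P\pm C_\alpha\delta/2$, where $\hat P$ is the first acceptable polynomial in a fixed countable dense list, or zero if there is none.

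## 5. Examples

### 5.1 Regular grids

On a regular grid, bumps at the design points give $b(a)\ge cn^{-s/d}|a|$. Normalized differences of order $p+1$ along an axis have $b(a)\le Cn^{-s/d}$. Hence $\nu(Q,\delta)=0$ for $\delta<cn^{-2s/d}$. For $\delta\ge Cn^{-2s/d}$ and cubes of side at least $Cn^{-1/d}$, one has $\nu(Q,\delta)\asymp\#I_Q$. Theorem 3 gives, for fixed $\alpha$,

$$w(\alpha)\asymp n^{-2s/d}+(\log n/n)^{\beta/(2\beta+d)}.$$

This is the uniform analogue of the known grid rates.

### 5.2 Double sheets

The effect of the mean need not be the square of one increment. Take $s=3/4$, $\beta=2$, $d=11$ and a small $h>0$. The design consists of the points

$$(z,\ jh^{1/8}\pm h^2),\qquad z\in h\mathbb Z^{10},\ j\in\mathbb Z,$$

in the unit cube. Assumption (A3) holds with $\rho=1/100$. Let $x=(z_0,u_0+h^{1/2})$ be near the center of the cube, with $z_0\in h\mathbb Z^{10}$ and $u_0\in h^{1/8}\mathbb Z$. We show that $r(x)\asymp h^{3/4}$.

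Let $e_z^\pm$ be the coordinate vectors of the points $(z,u_0\pm h^2)$. Put $a_z=e_z^+-e_z^-$ and $a'_z=e_z^++e_z^--e_{z'}^+-e_{z'}^-$, where $z'=z+(h,0,\dots,0)$. Summing over the $N\asymp h^{-5}$ sites with $|z-z_0|\le h^{1/2}$, take

$$A=(2N)^{-1}\sum_z\{a_za_z^T+h^{-3/2}a_z(a'_z)^T\}.$$

Its diagonal performs linear extrapolation to $x$, so $\Delta_x(A)\le Ch$. Also $\|A\|_F\le Ch$. Since $b(a_z)\le Ch^{3/2}$ and $b(a'_z)\le Ch^{3/4}$, the Cauchy–Schwarz inequality gives $\Gamma_1(A)\le Ch^{3/4}$.

Conversely, let $g(z,u)=ch^{1/4}(u-u_0)\phi\{(u-u_0)/h^{1/4}\}$, where $\phi$ is a smooth cutoff equal to one near zero. With independent random signs $\zeta_z$ at all sites, the vectors

$$f=h^{3/2}\sum_z\zeta_za_z,\qquad f'=h^{3/4}\sum_z\zeta_z(e_z^++e_z^-)$$

lie in $C\mathcal K$, and $G=c\,\mathrm E\{f(f')^T+f'f^T\}/2$. Thus $g$ is 1-hidden for small $c$, and $g(x)=ch^{3/4}$. Proposition 2 and Theorem 1 give the claim.

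The rate is the extrapolation factor $h^{-3/2}$ times the *product* of two different increments of the mean, $h^{3/2}$ and $h^{3/4}$. If the mean were known, the diagonal of $A$ applied to the squared errors would achieve $O(h)$.

## Appendix

### A.1. Preliminaries

For $\tau\in[0,\infty)^n$, let $\mathcal B_\tau=\{f:|f_i|\le\tau_i\text{ for all }i\}$. Write $F|_X=(F(x_i))_i$ and $D=\binom{p+d}{d}$.

**Lemma A.1.** (Fefferman, 2005, 2009) *There are $k\ge p+2$ and $C$, depending only on $s$ and $d$, such that the following hold for every finite design and every $\tau$.*

(a) *If $|a^Tf|\le b(a)+\sum_i|a_i|\tau_i$ for all sparse $a$, then $f\in C(\mathcal K+\mathcal B_\tau)$.*

(b) *There is a linear map $T_\tau:\mathbb R^n\to C^s$ such that, for $f\in\mathcal K+\mathcal B_\tau$, one has $\|T_\tau f\|_s\le C$ and $f-(T_\tau f)|_X\in C\mathcal B_\tau$.*

**Proof of Lemma A.1.** By separation, the hypothesis in (a) says that on any $k$ indices, $f$ is within $\tau$ of a function of norm at most one. For $s>1$ and distinct points, (a) and (b) are the finiteness and linear extension theorems with tolerances in the two cited papers. At a repeated point, retain an index with the least tolerance. Any other index $i$ there has a value within $2\tau_i$ of the retained one.

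For $s\le1$, the conditions on one and two indices give $|f_i|\le1+\tau_i$ and $|f_i-f_j|\le\tau_i+\tau_j+|x_i-x_j|^s$. Scan the indices with $\tau_i\le1$ in increasing order of $\tau_i$, and keep $i$ if $|x_i-x_j|^s>\tau_i$ for all $j$ already kept. On the kept points, $f$ has Hölder norm at most 3. Extend it by Whitney's linear operator (Stein, 1970, Chapter VI). Every other $i$ either has $\tau_i>1$ or has a kept $j$ with $\max(\tau_j,|x_i-x_j|^s)\le\tau_i$. In both cases the error at $x_i$ is at most $C\tau_i$. ∎

**Lemma A.2.** (a) *If $f^{(j)}\in\mathcal K$ and each index belongs to at most $N$ of their supports, then $\sum_jf^{(j)}\in CN\mathcal K$.*

(b) *For each $y\in\mathbb R^d$ there is a subspace $E_y\subset\mathbb R^n$ of codimension at most $D$ with the following property. Let $h\le1$, and let $\chi$ be supported within distance $Ch$ of $y$, with $|\partial^\gamma\chi|\le Ch^{-|\gamma|}$ for $|\gamma|\le p+1$. Then $f\in E_y\cap\mathcal K$ implies $\chi f\in C\mathcal K$ and $\max_i|(\chi f)_i|\le Ch^s$.*

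**Proof of Lemma A.2.** A sparse vector meets at most $kN$ supports, so (a) follows from Lemma A.1(a) with $\tau=0$. For (b), let $E_y$ consist of those $f$ for which all derivatives of $T_0f$ of order at most $p$ vanish at $y$. Taylor's formula bounds $|\partial^\gamma T_0f|$ by $Ch^{s-|\gamma|}$ within distance $Ch$ of $y$. Leibniz's rule then gives $\|\chi T_0f\|_s\le C$. ∎

**Lemma A.3.** *Assume (A4). If $\|U\|_{\mathcal K},\|V\|_{\mathcal K}\le1$ and $|U_i|,|V_i|\le\tau_i$ for all $i$, then $UV^T\in C\mathcal M(\mathcal K\cap\mathcal B_\tau)$.*

**Proof of Lemma A.3.** Put $\mathcal K'=\mathcal K\cap\mathcal B_\tau$ and $Sf=(T_\tau f)|_X$. By Lemma A.1(b), both $(I-S)\mathcal K$ and $S\mathcal B_\tau$ lie in $C\mathcal K'$. With $\mathcal X=C^s\oplus\ell_\infty^n$ and the convention $f_i/0=0$, define linear maps

$$\iota f=\big(T_0f,(f_i/\tau_i)_i\big),\qquad\pi(F,z)=(I-S)(F|_X)+S\big((\tau_iz_i)_i\big).$$

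The set $\iota\mathcal K'$ is bounded by $C$ in $\mathcal X$. The map $\pi$ sends the unit ball of $\mathcal X$ into $C\mathcal K'$, and $\pi\iota f=f$ on $\mathcal K'$.

Under (A4), $\mathcal X$ is isomorphic to an $L_\infty$ space, with constants depending only on $s$ and $d$. For noninteger $s$, this is the wavelet characterization of $C^s$ (Meyer, 1992, Chapter 6). For $d=1$ and integer $s$, the operator $(1+d/dx)^s$ is an isomorphism from $C^s$ onto $L_\infty(\mathbb R)$. Grothendieck's inequality (see Pisier, 2012) therefore gives, for each bounded bilinear form $\Phi$ on $\mathcal X$,

$$\sum_j\Phi(\phi_j,\psi_j)\le C\|\Phi\|\sup_{|z|\le1}\Big\|\sum_jz_j\phi_j\Big\|\ \sup_{|z|\le1}\Big\|\sum_jz_j\psi_j\Big\|.$$

Suppose that $|u^TAv|\le1$ on $\mathcal K'\times\mathcal K'$. Apply the inequality to $\Phi(\phi,\psi)=(\pi\phi)^TA(\pi\psi)$ and the images under $\iota$ of the columns of $U$ and $V$. Since $Uz,Vz\in\mathcal K'$ for $|z|\le1$, it yields $\mathrm{tr}(U^TAV)\le C$. Separation completes the proof. ∎

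**Lemma A.4.** *Suppose that $\|U\|\le1$ and $UV^T=L+R$. For each integer $N\ge1$, there is an orthogonal projection $\Pi$ of rank at most $N\,\mathrm{rank}(L)$ such that*

$$\|U(I-\Pi)V^T\|_F\le2\|R\|_F+2^{-N}\|V\|_F.$$

**Proof of Lemma A.4.** For $1\le j\le N$, let $E_j$ project onto the right singular vectors of $U$ with singular values in $(2^{-j},2^{1-j}]$. Put $S=\sum_j2^{1-j}E_j$. Then $|Uz|\le|Sz|+2^{-N}|z|$. Also $S=WU$ for a matrix $W$ with $\|W\|\le2$ and $W=\sum_jE_jW$.

Let $\Pi$ project onto the sum of the ranges of the matrices $E_jWL$. It commutes with $S$, and $(I-\Pi)WL=0$. Hence

$$S(I-\Pi)V^T=(I-\Pi)WUV^T=(I-\Pi)WR,$$

which proves the bound. ∎

### A.2. Proofs of the Propositions and Theorems

**Proof of Proposition 1.** The first term in (3.1) is at most $\Delta_x(A)$ in absolute value. Each of $|\mathbf m^TA\mathbf m|$, $t|A\mathbf m|$, $t|A^T\mathbf m|$ and $t^2\|A\|$ is at most $\Gamma_t(A)$.

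Under (A2), the last two terms in (3.1) have variances at most $4\Gamma_1(A)^2$ and $C\|A\|_F^2$. Under (A2'), apply the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). With probability at least $1-e^{-t^2}$, these two terms are bounded by

$$C\{t|(A+A^T)\mathbf m|+t\|A\|_F+t^2\|A\|\}.$$

Take $A=A_{x,t}$. ∎

**Proof of Proposition 2.** The objective in (2.1) equals the maximum of $g(x)+\mathrm{tr}\{A^T(M+R-G)\}$ over $\|g\|_\beta\le1$, $M\in\mathcal M(\mathcal K+t\mathbb B)$ and $\|R\|_F\le t$. The pairs $(g(x),M+R-G)$ form a convex set, which is compact by the Arzelà–Ascoli theorem. The minimax theorem lets us take the infimum over $A$ first. That infimum is $-\infty$ unless $G=M+R$. ∎

**Proof of Proposition 3.**

*Step 1: the size of $G$.* Put $h=n^{-\rho/2}$. By (A3), every $y\in[0,1]^d$ lies in a cube of side $h$ containing $N\ge cn^{\rho/2}$ disjoint pairs $\{i,i'\}$ of design points. Taking for $A$ the average of $(e_i-e_{i'})(e_i-e_{i'})^T/2$ gives

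$$\omega(y,t)\le C\{h^{\beta\wedge1}+h^{2(s\wedge1)}+t^2/N+t/\sqrt N\}\le\lambda^2.$$

Proposition 2, applied to $\pm g$, shows that $\|G\|\le\lambda^2$.

Write $M$ in (3.2) as a finite convex combination, and absorb the square roots of the weights into its factors. This gives

$$G=(U+Z)(V+Z')^T+R,\qquad\|U\|_{\mathcal K},\|V\|_{\mathcal K}\le1,\quad\|Z\|_F,\|Z'\|_F,\|R\|_F\le t. \tag{A.1}$$

*Step 2: a one-sided approximation.* We construct $W$ with

$$\|W\|_*\le C\lambda,\qquad\|G-W\|_F\le Ct. \tag{A.2}$$

The set $H=\{i:|Z'_i|>\lambda\}$ has at most $t^2/\lambda^2$ elements. Let $G'$ be $G$ with its entries on $H$ replaced by zero. Then $\|G-G'\|_F\le t$.

Let $a$ be sparse and $i\notin H$. Since $N>k+t^2/\lambda^2$, there is an index $i'$ outside $H$ and the support of $a$ with $b(e_i-e_{i'})\le Ch^{s\wedge1}\le\lambda$. By (A.1),

$$|a_ig(x_i)|=|a^TG(e_i-e_{i'})|\le3\lambda\Big\{b(a)+\sum_j|a_j|\tau_j\Big\},\qquad\tau_j=|Z_j|+|R_j|/\lambda.$$

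Lemma A.1(a) now gives $G'z\in C\lambda(\mathcal K+\mathcal B_\tau)$ for $|z|\le1$. Define $W$ by $Wz=(T_\tau G'z)|_X$. Then $\|W\|_{\mathcal K}\le C\lambda$, and the $j$th row of $G'-W$ has norm at most $C\lambda\tau_j$. As $\lambda|\tau|\le2t$, we get $\|G-W\|_F\le Ct$.

Let $\Pi_0$ project onto the right singular vectors of $W$ with singular values above $2\lambda^2$. Then $\|G\Pi_0\|_F\le\|W\Pi_0\|_F/2$, so $\|W\Pi_0\|_F\le2\|G-W\|_F$. Replacing $W$ by $W(I-\Pi_0)$ proves (A.2).

*Step 3: removing large eigenvalues.* Let $\Sigma=UU^T+VV^T$. Let $\Pi$ be its spectral projection for eigenvalues above $\lambda^2$, and put $\Pi'=I-\Pi$. Any matrix $B$ with $BB^T\preceq\Sigma$ satisfies $|B^Ta|\le\sqrt2\,b(a)$. Hence $\Pi'U$, $\Pi'V$ and $\lambda\Pi$ have $*$-norm at most $\sqrt2$. Now

$$G=\Pi'G\Pi'+G\Pi+\Pi G-\Pi G\Pi.$$

It suffices to put each term in the form (3.3), since the factors can then be concatenated.

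By (A.2), $G\Pi=(W/\lambda)(\lambda\Pi)^T+(G-W)\Pi$ has this form, and so does its transpose. So does $\Pi G\Pi=(\lambda\Pi\cdot G/\lambda^2)(\lambda\Pi)^T$. Finally, (A.1) gives

$$\Pi'G\Pi'=(\Pi'U)(\Pi'V)^T+B+R',\qquad B=\Pi'Z(Z')^T\Pi',\quad\|R'\|_F\le3t.$$

The nuclear norm of $B$ is at most $t^2$, and $\|B+R'\|\le2\lambda^2\le1$. Therefore

$$\|B\|_F^2=\mathrm{tr}\{B^T(B+R')\}-\mathrm{tr}(B^TR')\le t^2+3t\|B\|_F,$$

and $\|B\|_F\le4t$. ∎

**Proof of Proposition 4.** We pass from fine to coarse scales, leaving a remainder of locally low rank at each, in the spirit of hierarchical matrices (Hackbusch, 1999). Successive scales differ by a power of $n$, so only a bounded number of steps is needed. Put

$$l_0=\lceil2d/(\kappa s)\rceil,\qquad h_l=\lambda^{(l_0+1-l)/(2d)},\quad1\le l\le l_0.$$

Then $h_1^s\le1/n$ and $(h_{l+1}/h_l)^d=h_{l_0}^{-d}=\lambda^{-1/2}$.

At scale $h_l$, take a smooth nonnegative partition of unity $\{\chi_y:y\in h_l\mathbb Z^d\}$, with $\chi_y$ supported in $y+[-h_l,h_l]^d$. Take cutoffs $0\le\psi_y\le1$ equal to one on $y+[-2h_l,2h_l]^d$ and supported in $y+[-3h_l,3h_l]^d$. Both families are rescalings of fixed functions, and we identify them with diagonal matrices. Call a matrix *$l$-local* if it is a sum over $y\in h_l\mathbb Z^d$ of matrices of rank at most $2D$ whose nonzero rows and columns correspond to points of $y+[-3h_l,3h_l]^d$.

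*Step 1: localization.* Starting from $G_0=G$, we construct $l$-local matrices $G_l$, each of the form (3.3). Suppose that $G_{l-1}=UV^T+R$ has that form. For $y\in h_l\mathbb Z^d$, let $P_y$ be the orthogonal projection onto $\{z:Uz,Vz\in E_y\}$, a subspace of codimension at most $2D$. Set

$$U_y=\chi_yUP_y,\qquad V_y=\psi_yVP_y,\qquad L_y=\chi_yU(I-P_y)V^T\psi_y,\qquad R_y=\chi_yR\psi_y.$$

Then

$$\chi_yG_{l-1}\psi_y=U_yV_y^T+L_y+R_y. \tag{A.3}$$

Lemma A.2(b) gives $\|U_y\|_*,\|V_y\|_*\le C$. Both $\sum_y\|R_y\|_F^2$ and $\|\sum_yR_y\|_F^2$ are at most $\|R\|_F^2$. The matrix $G_l=\sum_yL_y$ is $l$-local.

The matrix $G_{l-1}$ is diagonal if $l=1$, and is otherwise $(l-1)$-local with $6h_{l-1}\le h_l$. In either case, $\sum_y\chi_yG_{l-1}\psi_y=G_{l-1}$. Summing (A.3) gives

$$G_{l-1}-G_l=\sum_yU_yV_y^T+\sum_yR_y. \tag{A.4}$$

The row supports of the $U_y$ have bounded overlap. If $\sum_y|z_y|^2\le1$, it follows that $|\sum_yU_yz_y|\le C\lambda$, and Lemma A.2(a) gives $\sum_yU_yz_y\in C\mathcal K$. So the concatenation of the $U_y$ has bounded $*$-norm, as does that of the $V_y$. By (A.4), $G_l$ has the form (3.3). The constants grow at each step, but $l_0$ does not depend on $n$.

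*Step 2: compression.* At $l=1$, Lemma A.2(b) bounds every row of $U_y$ and $V_y$ by $C/n$. Their Frobenius norms are thus at most $Cn^{-1/2}$.

At $l\ge2$, the matrix $\chi_yG_{l-1}\psi_y-L_y$ has rank at most $C\lambda^{-1/2}$. Apply Lemma A.4 to (A.3) with $N=\lceil2\log_2n\rceil$, and replace $U_y,V_y$ by $U_y\Pi,V_y\Pi$. This changes their product by at most $2\|R_y\|_F+n^{-3/2}$ in Frobenius norm. It enlarges neither their row supports nor their $*$-norms. Their Frobenius norms become at most

$$C\lambda(\lambda^{-1/2}\log n)^{1/2}=o(\lambda^{1/2}).$$

The last matrix $G_{l_0}$ has rank at most $C\lambda^{-1/2}$, so its representation (3.3) can be compressed in the same way.

Sum (A.4) over $l$, and relabel all the resulting pairs of factors as $(U^{(j)},V^{(j)})$. Each index is a nonzero row in at most $C$ pairs. Hence there are at most $Cn$ nonzero pairs, and the squared Frobenius errors add up to within a constant factor. We obtain

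$$\Big\|G-\sum_jU^{(j)}(V^{(j)})^T\Big\|_F\le Ct,$$

with $\|U^{(j)}\|_{\mathcal K},\|V^{(j)}\|_{\mathcal K}\le C$ and $\|U^{(j)}\|_F+\|V^{(j)}\|_F\le\lambda^{1/2}$.

*Step 3: the sets.* Let $\tau^{(j)}_i=|U^{(j)}_i|+|V^{(j)}_i|$ and $\mathcal K_j=c(\mathcal K\cap\mathcal B_{\tau^{(j)}})$. For small $c$, these sets lie in $\lambda^{1/2}\mathbb B$, and their sum lies in $\mathcal K$ by Lemma A.2(a).

Let $M_j$ be the symmetric part of $U^{(j)}(V^{(j)})^T$. Lemma A.3 gives $M_j\in C\mathcal M(\mathcal K_j)$, and symmetrization does not increase the Frobenius error. Finally, $|z^TM_jz|$ is at most $C\lambda$ times the sum of $z_i^2$ over the support of $\tau^{(j)}$. Bounded overlap then bounds the partial sums. ∎

**Proof of Proposition 5.** Equip the polynomials of degree less than $q$ on the span of $\mathcal K'$ with the norm $\|P\|_\infty=\max_{\mathcal K'}|P|$. For $z,u\in\mathcal K'$, the bivariate polynomial $P(c_1z+c_2u)$ is bounded by $\|P\|_\infty$ on $|c_1|+|c_2|\le1$. Equivalence of norms for bivariate polynomials gives $\|\partial_uP\|_\infty\le C_q\|P\|_\infty$.

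The operator $\mathcal L=\frac12\sum_{i,j}M_{ij}\partial_i\partial_j$ is $c_q/2$ times an average of operators $\partial_u\partial_v$ with $u,v\in\mathcal K'$. For small $c_q$, it therefore satisfies $\|e^{\mathcal L}P-P\|_\infty\le\|P\|_\infty$.

We claim that there are laws $\mu_0,\mu_1$ on $\mathcal K'$ such that, for all these polynomials,

$$\int P\,d\mu_0=\int e^{\mathcal L}P\,d\mu_1. \tag{A.5}$$

Otherwise, separation of two compact convex sets of functionals gives a polynomial with $\max_{\mathcal K'}P<\min_{\mathcal K'}e^{\mathcal L}P$. After adding a constant, we may assume that $\max P=-\min P=\|P\|_\infty$. At a minimizer of $P$ we then have $e^{\mathcal L}P\le0\le\max P$, a contradiction.

Polarization with the vectors $(u\pm v)/2\in\mathcal K'$ gives $M=\Sigma_+-\Sigma_-$. Here $\Sigma_\pm$ are positive semidefinite, have ranges in the span of $\mathcal K'$, and have trace at most $\epsilon^2$. Let $X_0\sim\mu_0*N(0,\Sigma_-)$ and $X_1\sim\mu_1*N(0,\Sigma_+)$. Convolution with $N(0,S)$ acts on polynomials as $\exp(\frac12\sum S_{ij}\partial_i\partial_j)$. Thus (A.5) shows that $X_0$ and $X_1$ have the same moments of order less than $q$. Also $\mathrm E|X_0|^q+\mathrm E|X_1|^q\le C_q\epsilon^q$.

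For a Borel set $E$, let $\phi(z)$ be its probability under $N(z,\Sigma-\Sigma_-)$. Since $\Sigma-\Sigma_-\succeq I/8$, differentiation of the normal density along one direction gives $|\partial_v^q\phi|\le C_q|v|^q$. Taylor's formula at zero now yields $|\mathrm E\phi(X_0)-\mathrm E\phi(X_1)|\le C_q\epsilon^q$. ∎

**Proof of Proposition 6.** Work with the design formed by $I_Q$ and an auxiliary regular grid of $(p+1)^d$ points in $Q$. Let $H_0$ consist of the auxiliary indices and the supports of a family attaining $\nu(Q,\delta)$.

Every sparse $a$ that vanishes on $H_0$ has $b(a)\ge\sqrt{\delta/k}\sum_i|a_i|$. Apply Lemma A.1(a) to the points outside $H_0$. It shows that every vector there with entries $\pm\sqrt\delta$ extends with norm at most $C$. Hence, for a constant $c_0>0$,

$$b(a)\ge c_0\sqrt\delta\sum_i|a_i|\quad\text{for all }a\text{ that vanish on }H_0. \tag{A.6}$$

Call a sparse $a$ *bad for* $H$ if $b(a)<c_0\sqrt\delta\sum_{i\notin H}|a_i|$. Given $H_l\supset H_0$, choose a maximal family of vectors that are bad for $H_l$ and have disjoint supports outside $H_l$. It has at most $\#H_l$ members, since otherwise a nontrivial combination would vanish on $H_l$ and violate (A.6). Add their supports to form $H_{l+1}$. Then $\#H_k\le(k+1)^k\#H_0$.

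A vector bad for $H_k$ is bad for every earlier $H_l$. By maximality, its support meets each $H_{l+1}\setminus H_l$ with $0\le l<k$. It also meets the complement of $H_k$, so it has at least $k+1$ elements. Thus no vector is bad for $H_k$.

Take $H_Q=H_k\cap I_Q$, and set $f$ to zero on the auxiliary grid. Then $|a^Tf|\le b(a)/c_0$ for all sparse $a$. Lemma A.1(a) provides an interpolant $F$ with $\|F\|_s\le C$.

Let $h$ be the side of $Q$. The degree-$p$ Taylor polynomial of $F$ at the center is $O(h^s)$ on the auxiliary grid, which determines such polynomials. Hence $|\partial^\gamma F|\le Ch^{s-|\gamma|}$ on $Q$ for $|\gamma|\le p$, and $\|\chi_QF\|_s\le C$. ∎

**Proof of Theorem 1.** The upper bounds are in Proposition 1. We prove that, for normal errors, $1\le t\le\log n$ and $\alpha\le0.1$,

$$\ell(x,\alpha)\ge c\min\{1,\sqrt{\log(1/\alpha)}/t\}\,\omega(x,t). \tag{A.7}$$

This contains the lower bound for intervals. It also gives the bound for $r(x)$, because Chebyshev's inequality turns an estimator into a 90% interval.

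Take a $t$-hidden $g$ with $g(x)=\omega(x,t)$, and apply Proposition 4. Fix $q>2/\kappa$, and put $\eta=c\min\{1,\sqrt{\log(1/\alpha)}/t\}$. For small $c$, Proposition 5 applies to each pair $(\mathcal K_j,\eta M_j)$ and gives laws $\mu_{0j},\mu_{1j}$. Their convolutions over $j$, denoted by $\bar\mu_0$ and $\bar\mu_1$, are supported in $\mathcal K$. Define

$$P_0=\bar\mu_0*N(0,I/2),\qquad P_*=\bar\mu_1*N\Big(0,I/2+\eta\sum_jM_j\Big),\qquad P_1=\bar\mu_1*N(0,I/2+\eta G).$$

The laws $P_0$ and $P_1$ are mixtures of admissible models with variance functions $1/2$ and $1/2+\eta g$.

Replace the priors one at a time. All intermediate covariances lie between $I/4$ and $I$, so

$$\mathrm{TV}(P_0,P_*)\le Cn\lambda^{q/2}\to0.$$

Convolution does not increase Kullback–Leibler divergence. Hence, for small $c$,

$$\mathrm{KL}(P_*\|P_1)\le C\eta^2\Big\|G-\sum_jM_j\Big\|_F^2\le0.1\log(1/\alpha).$$

Given an interval of level $1-\alpha$, let $E$ be the event that it misses $1/2+\eta g(x)$. Then $P_1(E)\le\alpha$, and data processing gives

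$$P_*(E)\log(1/\alpha)\le\mathrm{KL}(P_*\|P_1)+\log2.$$

Thus $P_*(E)<0.41$, and $P_0(E)\le1/2$ for large $n$. Under $P_0$, the interval contains both $1/2$ and $1/2+\eta g(x)$ with probability at least 0.4. This proves (A.7). ∎

**Proof of Theorem 2.** Apply Proposition 1 at all the grid points, with a union bound. By (2.1), $\omega(y(x),t)\le\omega(x,t)+1/n$, and $\omega(x,ut)\le u^2\omega(x,t)$ for $u\ge1$. The constant function $n^{-1/2}$ is 1-hidden, so $\omega\ge n^{-1/2}$ and the terms $1/n$ are negligible. Since $t\asymp\sqrt{\log n}$, the coverage statement follows. The converse is (A.7) with $t=\sqrt{\log n}$. ∎

**Proof of Theorem 3.**

*Upper bound.* Only $j>j_0$ needs proof. Let $P^\circ$ be the Taylor polynomial of $\sigma^2$ of degree $\lceil\beta\rceil-1$ at the center of $Q'$. The selected squares $(a^TY)^2$ are independent and have bounded variances. Their means are within $\delta$ of $\sum_ia_i^2\sigma^2(x_i)$. Every group therefore satisfies $\mathrm E\{\bar T-\mu(P^\circ)\}^2\le C\delta^2$.

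Choose $C_1$ so that a group fails the acceptance inequality for $P^\circ$ with probability at most $\alpha^2/(4e^2)$. At least half of the groups in $Q$ then fail with probability at most

$$(\alpha/e)^{\lceil\delta^2\nu\rceil}\le\alpha\exp(-\delta^2\nu).$$

So all the Taylor polynomials are acceptable with probability at least $1-\alpha\Psi_j$. The acceptable polynomials form an open set, so on this event $\hat P$ is acceptable too.

In every $Q\subset Q'$, some group then accepts both $\hat P$ and $P^\circ$. Since $\mu$ averages over points of $Q$, we have $\inf_Q|\hat P-P^\circ|\le2C_1\delta$. Now (4.1) and $\sup_{Q'}|\sigma^2-P^\circ|\le C\delta$ give the result.

*Lower bound.* There is $j$ with $\Psi_j>1/2$ and $\delta=\delta_j\ge2^{-\beta}\delta^*$. Write $\nu_Q=\nu(Q,\delta)$. Discard the cubes with $\exp(-\delta^2\nu_Q)<2^{-jd}/1000$. The remaining cubes contribute more than 0.499 to $\Psi_j$, and they have $\nu_Q\le C(j+1)\delta^{-2}$.

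Pairing points within cells of side $c\delta^{1/\{2(s\wedge1)\}}$ shows that $\#I_Q\le2\nu_Q+C\delta^{-d/\{2(s\wedge1)\}}$. The remaining cubes therefore contain at most $C\delta^{-q/2}$ points in total, for some integer $q=q(s,\beta,d)\ge3$.

Put $\epsilon=c\sqrt\delta$ and $\eta=c_q\epsilon^2$. Draw independent uniform bits $\theta_Q$ for the remaining cubes, and set

$$\sigma^2=1/2+\eta\sum_Q\theta_Q\chi_Q^2.$$

For $i\in I_Q\setminus H_Q$, apply Proposition 5 in one dimension, with $\mathcal K'=\chi_Q(x_i)[-\epsilon,\epsilon]$ and $M=\eta\chi_Q^2(x_i)$. Draw $m(x_i)$ from the resulting law $\mu_{\theta_Q}$, independently over $i$, and set all other means to zero. For small $c$, Proposition 6 and Lemma A.2(a) show that the mean vector lies in $\mathcal K$. Also $\|\sigma^2\|_\beta\le1$.

Consider the two laws of the observations in $Q$. On $I_Q\setminus H_Q$, their total variation distance is at most $C\epsilon^q\#I_Q$. On $H_Q$, their Kullback–Leibler divergence is at most $C\eta^2\#H_Q\le\delta^2\nu_Q+0.01$. Let $\pi_Q$ be the Bayes error for $\theta_Q$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives, for small $c$,

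$$\sum_Q\pi_Q\ge\tfrac14e^{-0.01}\times0.499-Cc^q>0.12.$$

The cubes are independent, so no rule recovers all the bits with probability above $\prod_Q(1-\pi_Q)<0.89$. A band that covers $\sigma^2$ and has maximal width less than $\eta$ does recover them. Hence a band of level at least 0.9 has maximal width at least $\eta\asymp\delta^*$ with probability at least 0.01 under this mixture. ∎
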